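# A short proof of dual boundedness under quasinormality in nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Santos recently extended quasinormality to nonlinear semidefinite programming (NSDP) with continuously differentiable data. The main theorem of that work concerns subsequences of a safeguarded augmented Lagrangian method that converge to a feasible quasinormal point. It states that the multipliers remain bounded along such a subsequence and accumulate only at Lagrange multipliers. We give a short, self-contained proof. Following an approach known in nonlinear programming, we first derive a Polyak–Łojasiewicz inequality for the constraint violation, and this is the only step that involves eigenvalues. Boundedness then follows from one estimate and complementarity from one identity, for both the standard and the scaled stopping criteria. We also show that, at a feasible point, the inequality is equivalent to relaxed quasinormality and to the local error bound, so the theorem holds under either of these weaker assumptions.

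**Key words:** Nonlinear Semidefinite Programming, Augmented Lagrangian Methods, Quasinormality, Polyak–Łojasiewicz Inequality, Error Bounds

**AMS subject classifications:** 90C30, 90C22, 65K05.

## 1 Introduction

Nonlinear semidefinite programming (NSDP) deals with smooth optimization problems in which matrix-valued functions are required to vanish or to be negative semidefinite. Safeguarded augmented Lagrangian methods for such problems [4] compute a multiplier estimate together with each primal iterate. It is important to know when these estimates stay bounded, since the method then approximates a Lagrange multiplier as well as a Karush–Kuhn–Tucker (KKT) point.

In nonlinear programming (NLP), boundedness was obtained in [1] under the quasinormality condition of Hestenes [7], and in [3] under a relaxed form of it. Andreani, Haeser, Prado, and Secchin [2] then related boundedness to a Polyak–Łojasiewicz inequality for the infeasibility measure. For constraints with locally Lipschitz derivatives, they showed that this inequality is equivalent to relaxed quasinormality and to the local error bound. Kanzow and Krüger [9] carried the approach over to composite objective functions.

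For NSDP, Santos [14] introduced a spectral notion of quasinormality and proved the corresponding convergence theorem [14, Theorem 4]. To our knowledge, this is the only previous proof in the semidefinite setting. It normalizes an unbounded sequence of multipliers and recovers spectral information on the constraints from the limit, separately for each type of constraint. Complementarity is taken from a proof in [4]. The argument is then revisited for a scaled stopping criterion and for relaxed quasinormality, and a separate, longer development gives a local error bound.

Here we normalize the constraint violation instead of the multipliers. The violation has the same eigenvectors as the constraints, so the sign conditions in the definition of quasinormality can be read off directly. The outcome is an inequality that makes no reference to the algorithm and from which all the results just mentioned follow quickly.

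The plan of passing through this inequality is due to [2], and our boundedness estimate is a matrix form of the one in [9, Theorem 3.7]. The comparison of multipliers with violations by nonexpansiveness, and the use of convergent diagonalizations, also appear in [14]. What we add is the link between the inequality and the spectral conditions of [14], and the resulting shorter proofs. No result of these papers is used in our arguments.

**Main Contributions.**

All results assume continuously differentiable data and concern a feasible point.

- We prove the main theorem of [14] in full, including complementarity, and cover its scaled variant [14, Theorem 7] at the same time. The entire proof consists of Lemma 1 and Theorem 1.

- We show that relaxed quasinormality, the Polyak–Łojasiewicz inequality, and the local error bound are equivalent for NSDP. This yields [14, Theorems 9 and 10], as well as dual boundedness under the error bound alone.

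- We recover the KKT and exact penalty results for local minimizers [14, Theorems 6 and 11], assuming only relaxed quasinormality.

Section 2 fixes the notation. Section 3 derives the inequality from quasinormality, and Section 4 proves the main theorem. The remaining material is not needed for that proof: Section 5 treats relaxed quasinormality and error bounds, Section 6 contains the applications, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\mathbb S^m$ for the space of real symmetric $m\times m$ matrices with the trace inner product, and $\mathbb S^m_+$ for its positive semidefinite cone. Product spaces carry the sum of the inner products of their factors. Linear maps carry the operator norm, and $*$ denotes the adjoint.

If an orthogonal matrix $U$ diagonalizes $B\in\mathbb S^m$, then $\lambda^U(B)\in\mathbb R^m$ denotes the diagonal of $U^\top BU$. The projection of $B$ onto $\mathbb S^m_+$ is
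$$[B]_+=U\operatorname{diag}\big(\max\{\lambda^U(B),0\}\big)U^\top,$$
where the maximum is taken componentwise. In particular,
$$\langle [B]_+,B\rangle=\|[B]_+\|^2. \tag{1}$$

Let $P(A,B):=(A,[B]_+)$ be the projection of $\mathbb S^\ell\times\mathbb S^m$ onto $\mathbb S^\ell\times\mathbb S^m_+$. Like every projection onto a closed convex cone, $P$ is positively homogeneous and nonexpansive, and $\frac12\|P(\cdot)\|^2$ is continuously differentiable with gradient $P$; see [13].

### 2.2 The problem and its constraint violation

Throughout, $f\colon\mathbb R^n\to\mathbb R$, $H\colon\mathbb R^n\to\mathbb S^\ell$, and $G\colon\mathbb R^n\to\mathbb S^m$ are continuously differentiable, and the problem under study is
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad H(x)=0,\quad G(x)\preceq0. \tag{NSDP}$$
We collect the constraints and their violation in
$$C(x):=(H(x),G(x)),\qquad R(x):=P(C(x)),\qquad \phi(x):=\|R(x)\|.$$
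The feasible set is $\mathcal F=\{x:\phi(x)=0\}$, and the gradient of $\frac12\phi^2$ at $x$ is $DC(x)^*R(x)$.

A pair $Y=(\Lambda,\Omega)\in\mathbb S^\ell\times\mathbb S^m_+$ is a *Lagrange multiplier* at $\bar x\in\mathcal F$ if
$$\nabla f(\bar x)+DC(\bar x)^*Y=0\quad\text{and}\quad\langle\Omega,G(\bar x)\rangle=0. \tag{2}$$
Here $DC(\bar x)^*Y=DH(\bar x)^*\Lambda+DG(\bar x)^*\Omega$. When such a pair exists, $\bar x$ is a *KKT point*.

## 3 Quasinormality and a Polyak–Łojasiewicz inequality

We begin with the condition introduced by Santos.

**Definition 1** ([14, Definition 3]). *Quasinormality* fails at $\bar x\in\mathcal F$ if one can find

- a nonzero $Y=(\Lambda,\Omega)\in\mathbb S^\ell\times\mathbb S^m_+$ with $DC(\bar x)^*Y=0$,
- a sequence $x^k\to\bar x$, and
- orthogonal matrices $V_k\to V$ and $U_k\to U$, with $V_k,U_k,V,U$ diagonalizing $H(x^k),G(x^k),\Lambda,\Omega$, respectively,

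such that, for all $k$,

(i) $\lambda_i^{V_k}(H(x^k))\,\lambda_i^V(\Lambda)>0$ whenever $\lambda_i^V(\Lambda)\ne0$;

(ii) $\lambda_i^{U_k}(G(x^k))>0$ whenever $\lambda_i^U(\Omega)>0$.

Otherwise, quasinormality holds at $\bar x$.

The two sign conditions can be merged. List the eigenvalues of $Y$ and of $R(x^k)$ in the vectors
$$a:=\big(\lambda^V(\Lambda),\ \lambda^U(\Omega)\big),\qquad a^k:=\big(\lambda^{V_k}(H(x^k)),\ \max\{\lambda^{U_k}(G(x^k)),0\}\big)$$
of $\mathbb R^{\ell+m}$. Since $\Omega\succeq0$, conditions (i) and (ii) together say that
$$a_i\,a_i^k>0\quad\text{whenever } a_i\neq0. \tag{3}$$

The next lemma is the only place where the main theorem uses Definition 1.

**Lemma 1.** *If quasinormality holds at $\bar x\in\mathcal F$, then there are $\kappa,\delta>0$ such that*
$$\|R(x)\|\le\kappa\,\|DC(x)^*R(x)\|\quad\text{whenever }\|x-\bar x\|<\delta. \tag{PL}$$

*Proof.* Otherwise, there are points $x^k\to\bar x$ with $\phi(x^k)>k\,\|DC(x^k)^*R(x^k)\|$. Choose orthogonal matrices $V_k$ and $U_k$ diagonalizing $H(x^k)$ and $G(x^k)$. By compactness, we may pass to a subsequence along which
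$$R(x^k)/\phi(x^k)\to Y=(\Lambda,\Omega),\qquad V_k\to V,\qquad U_k\to U.$$
Then $\|Y\|=1$, $\Omega\succeq0$, and $DC(\bar x)^*Y=0$. The matrices $V_k$ and $U_k$ diagonalize the two components of $R(x^k)/\phi(x^k)$, with diagonal entries $a^k/\phi(x^k)$. Taking limits, $V$ and $U$ diagonalize $\Lambda$ and $\Omega$, and
$$a^k/\phi(x^k)\to a. \tag{4}$$
Hence (3) holds once finitely many terms are discarded, and quasinormality fails. □

Condition (PL) is the Polyak–Łojasiewicz inequality for $\frac12\phi^2$. Its NLP version was proposed as a constraint qualification in [2].

## 4 Augmented Lagrangian Methods for NSDP

For $\rho>0$ and $\bar Y\in\mathbb S^\ell\times\mathbb S^m$, the Powell–Hestenes–Rockafellar function and its gradient are
$$\mathcal L_\rho(x,\bar Y)=f(x)+\frac1{2\rho}\big\|P(\bar Y+\rho C(x))\big\|^2,\qquad \nabla_x\mathcal L_\rho(x,\bar Y)=\nabla f(x)+DC(x)^*P(\bar Y+\rho C(x)).$$
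We state the method in a form that includes both variants considered in [14].

---

**Algorithm 1** Safeguarded Augmented Lagrangian Algorithm

**Step 0 (Initialization):** Fix $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, positive tolerances $\varepsilon_k\to0$, and a bounded set $\mathcal B\subset\mathbb S^\ell\times\mathbb S^m_+$. Pick $\bar Y^1=(\bar\Lambda^1,\bar\Omega^1)\in\mathcal B$ and set $k:=1$.

**Step 1 (Subproblem):** Find $x^k$ such that $Y^k=(\Lambda^k,\Omega^k):=P(\bar Y^k+\rho_kC(x^k))$ satisfies
$$\|\nabla f(x^k)+DC(x^k)^*Y^k\|\le\varepsilon_k\,(1+\|Y^k\|). \tag{5}$$

**Step 2 (Penalty parameter):** Let $W^k:=(\Omega^k-\bar\Omega^k)/\rho_k$ and $\theta_k:=\max\{\|H(x^k)\|,\|W^k\|\}$. If $k=1$ or $\theta_k\le\tau\theta_{k-1}$, set $\rho_{k+1}:=\rho_k$. Otherwise, set $\rho_{k+1}:=\gamma\rho_k$.

**Step 3 (Safeguard):** Pick $\bar Y^{k+1}=(\bar\Lambda^{k+1},\bar\Omega^{k+1})\in\mathcal B$, increase $k$ by one, and go to Step 1.

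---

*Remark* 1. In [14], the right-hand side of (5) is either $\varepsilon_k$ or, in the scaled variant based on [5], $\varepsilon_k\max\{1,\|\Lambda^k\|,\|\Omega^k\|\}$. Both tests imply (5). The set $\mathcal B$ is there a product of two bounded order intervals, $\bar Y^{k+1}$ is the projection of $Y^k$ onto it, and our $W^k$ is called $V^k$. Thus every run of either method of [14] is a run of Algorithm 1.

We can now prove the main theorem.

**Theorem 1.** *Let $\{x^k\}$ be generated by Algorithm 1, and let $K$ be an infinite index set along which $x^k\to\bar x\in\mathcal F$. Assume that quasinormality holds at $\bar x$, or merely that* (PL) *does. Then $\{(\Lambda^k,\Omega^k)\}_{k\in K}$ is bounded and each of its accumulation points is a Lagrange multiplier at $\bar x$. In particular, $\bar x$ is a KKT point.*

*Proof.* By Lemma 1, (PL) holds in either case. Consider $k\in K$ so large that $\|x^k-\bar x\|<\delta$ and $\kappa\varepsilon_k\le\frac12$.

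Since $\rho_kR(x^k)=P(\rho_kC(x^k))$, nonexpansiveness gives $\|Y^k-\rho_kR(x^k)\|\le\|\bar Y^k\|$. Combining this with (PL),
$$\|Y^k\|\le\|\bar Y^k\|+\kappa\,\|DC(x^k)^*\rho_kR(x^k)\|\le\big(1+\kappa\|DC(x^k)\|\big)\|\bar Y^k\|+\kappa\,\|DC(x^k)^*Y^k\|.$$
By (5), the last term is at most $\kappa\|\nabla f(x^k)\|+\frac12(1+\|Y^k\|)$. Therefore
$$\|Y^k\|\le 2\big(1+\kappa\|DC(x^k)\|\big)\|\bar Y^k\|+2\kappa\|\nabla f(x^k)\|+1,$$
and $\{Y^k\}_{k\in K}$ is bounded.

Next, (1) with $B=\bar\Omega^k+\rho_kG(x^k)$ reads
$$\langle\Omega^k,G(x^k)\rangle=\langle\Omega^k,W^k\rangle. \tag{6}$$
Moreover, $W^k\to0$ along $K$. If $\rho_k\to\infty$, this is because $\Omega^k-\bar\Omega^k$ is bounded along $K$. If not, then $\theta_k\le\tau\theta_{k-1}$ for all large $k$, so $\theta_k\to0$.

Passing to the limit in (5) and (6), every accumulation point of $\{Y^k\}_{k\in K}$ satisfies (2). It also lies in the closed cone $\mathbb S^\ell\times\mathbb S^m_+$, so it is a Lagrange multiplier. □

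*Remark* 2. Identity (6) is a familiar device in the analysis of multiplier methods with cone constraints; see, for instance, [10]. Once the multipliers are known to be bounded, it replaces the appeal to [4] made in [14]. It also avoids the index-by-index discussion of inactive constraints used for NLP in [9, Theorem 3.4].

## 5 Relaxed Quasinormality and Error Bounds

We now identify the points at which (PL) holds. The following condition is [14, Definition 7], written with the vectors $a$ and $a^k$ of Section 3. As in the proofs of [14], the eigenvalues of $G(x^k)$ are always ordered by $U_k$.

**Definition 2.** *Relaxed quasinormality* fails at $\bar x\in\mathcal F$ if the objects in Definition 1 can be chosen to satisfy, in addition to (3),
$$a_i^k=o(w_k)\quad\text{whenever }a_i=0,\qquad\text{where } w_k:=\min\{|a_j^k|:a_j\ne0\}. \tag{7}$$
Otherwise, relaxed quasinormality holds at $\bar x$.

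Quasinormality clearly implies relaxed quasinormality.

**Definition 3.** A *local error bound* holds at $\bar x\in\mathcal F$ if there is $c>0$ such that $\operatorname{dist}(x,\mathcal F)\le c\,\phi(x)$ for all $x$ near $\bar x$.

Since $\phi\le\|H\|+\|[G]_+\|\le\sqrt2\,\phi$, this agrees with [14, Definition 8].

The next theorem is the semidefinite counterpart of the equivalences in [2], and it requires no Lipschitz continuity of the derivatives. The proof of (b)⇒(c) is a finite-dimensional form of the classical argument of Ioffe [8]; see also [11].

**Theorem 2.** *For $\bar x\in\mathcal F$, the following are equivalent:*

*(a) relaxed quasinormality holds at $\bar x$;*

*(b)* (PL) *holds for some $\kappa,\delta>0$;*

*(c) a local error bound holds at $\bar x$.*

*Proof.* (a)⇒(b). Suppose that (PL) fails, and take the objects constructed in the proof of Lemma 1. By (4), $w_k/\phi(x^k)$ has a positive limit, whereas $a_i^k/\phi(x^k)\to0$ if $a_i=0$. So (7) holds as well as (3), and (a) fails.

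(b)⇒(c). At an infeasible point, $\phi$ is differentiable with gradient $DC^*R/\phi$. Thus (PL) says that $\|\nabla\phi\|\ge1/\kappa$ at all infeasible points at distance less than $\delta$ from $\bar x$. Given $x$ with $\|x-\bar x\|<\delta/2$, let $y$ minimize the continuous coercive function
$$\psi(z):=\|z-x\|+2\kappa\,\phi(z),\qquad z\in\mathbb R^n.$$
From $\psi(y)\le\psi(\bar x)$ we get $\|y-x\|\le\|\bar x-x\|$, so $\|y-\bar x\|<\delta$. Minimality and the triangle inequality give $2\kappa(\phi(y)-\phi(z))\le\|z-y\|$ for all $z$. If $y$ were infeasible, this would force $\|\nabla\phi(y)\|\le1/(2\kappa)$, which is impossible. Hence $y\in\mathcal F$ and
$$\operatorname{dist}(x,\mathcal F)\le\psi(y)\le\psi(x)=2\kappa\,\phi(x).$$

(c)⇒(a). Assume (c), and suppose that $Y$, $x^k$, $V_k$, $U_k$, $V$, $U$ are as in Definition 2. Put
$$Z^k:=\big(V_kV^\top\Lambda VV_k^\top,\ U_kU^\top\Omega\,UU_k^\top\big),\qquad s_k:=\sum_{a_i\ne0}|a_i^k|,\qquad \mu:=\min_{a_i\ne0}|a_i|.$$
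Then $Z^k\in\mathbb S^\ell\times\mathbb S^m_+$ and $Z^k\to Y$. By (3),
$$\langle Z^k,C(x^k)\rangle=\langle a,a^k\rangle\ge\mu s_k>0.$$
By (7) and $w_k\le s_k$, we also have $\phi(x^k)=\|a^k\|\le2s_k$ for large $k$.

Let $y^k$ be a point of $\mathcal F$ nearest to $x^k$. Then $y^k\to\bar x$, $\langle Z^k,C(y^k)\rangle\le0$, and $\|x^k-y^k\|\le2cs_k$ for large $k$. The mean value theorem, applied to $\langle Z^k,C(\cdot)\rangle$, gives a point $\xi^k$ between $x^k$ and $y^k$ with
$$\mu s_k\le\langle Z^k,C(x^k)-C(y^k)\rangle\le2cs_k\,\|DC(\xi^k)^*Z^k\|.$$
This contradicts $DC(\xi^k)^*Z^k\to DC(\bar x)^*Y=0$. □

Combining Theorems 1 and 2 gives the following.

**Corollary 1.** *Theorem 1 remains true if quasinormality at $\bar x$ is replaced by relaxed quasinormality or by a local error bound at $\bar x$.*

*Remark* 3. Theorem 2 also contains the error bound of [14, Theorem 10], under a weaker hypothesis. The proof given there relies on the persistence of quasinormality at nearby feasible points and on a multiplier representation of normal vectors to $\mathcal F$. Neither is needed here.

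## 6 Applications to Local Minimizers

Two further results of [14] follow by standard arguments. The first uses the penalization technique of McShane [12].

**Corollary 2.** *A local minimizer $\bar x$ of* (NSDP) *at which relaxed quasinormality holds is a KKT point.*

*Proof.* Take a closed ball of positive radius centered at $\bar x$ on whose feasible points $f\ge f(\bar x)$. Let $x^k$ minimize $f(x)+\|x-\bar x\|^2+\frac k2\phi(x)^2$ over this ball. The minimum is at most $f(\bar x)$, so every accumulation point $z$ of $\{x^k\}$ is feasible and satisfies $f(z)+\|z-\bar x\|^2\le f(\bar x)$. Hence $x^k\to\bar x$.

For large $k$, the point $x^k$ is interior to the ball, and $Y^k=(\Lambda^k,\Omega^k):=kR(x^k)$ satisfies
$$\nabla f(x^k)+DC(x^k)^*Y^k=-2(x^k-\bar x)\to0.$$
By Theorem 2, $\|Y^k\|\le\kappa\|DC(x^k)^*Y^k\|$ for large $k$, so $\{Y^k\}$ is bounded. By (1), $\langle\Omega^k,G(x^k)\rangle=\|\Omega^k\|^2/k\to0$. Any accumulation point of $\{Y^k\}$ is therefore a Lagrange multiplier. □

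The second is an instance of Clarke's exact penalization principle [6].

**Corollary 3.** *Let $\bar x$ be a (strict) local minimizer of* (NSDP) *at which relaxed quasinormality holds. For all sufficiently large $\sigma$, it is a (strict) unconstrained local minimizer of $f+\sigma(\|H\|+\|[G]_+\|)$.*

*Proof.* Let $L$ be a Lipschitz constant of $f$ near $\bar x$, let $c$ be an error bound constant given by Theorem 2, and take $\sigma>Lc$. On $\mathcal F$ the penalized function equals $f$, so only infeasible points $x$ near $\bar x$ need to be considered. A feasible point $y$ nearest to $x$ satisfies $\|y-\bar x\|\le2\|x-\bar x\|$. Thus, for $x$ close enough to $\bar x$,
$$f(x)+\sigma\big(\|H(x)\|+\|[G(x)]_+\|\big)\ge f(y)+(\sigma-Lc)\,\phi(x)>f(y)\ge f(\bar x).\qquad\square$$

## 7 Conclusions

The convergence theorem of [14] rests on one spectral fact: near a feasible quasinormal point, the gradient of the constraint violation $\phi$ is bounded away from zero outside the feasible set. Once this is established, dual boundedness and complementarity for the safeguarded method follow from elementary properties of a projection.

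For continuously differentiable data, this gradient bound is equivalent to relaxed quasinormality and to the local error bound. The picture obtained for NLP in [2] therefore carries over to NSDP, and the results of [14] on dual boundedness, error bounds, Lagrange multipliers, and exact penalties all follow from the same inequality.
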